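\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dx}{d_{\mathsf x}}
\newcommand{\du}{d_{\mathsf u}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calR}{\mathcal R}
\newcommand{\calV}{\mathcal V}
\newcommand{\Kstab}{K_{\mathrm{stab}}}

\title{A Short Regret Proof for Optimistic Online LQR\\
via Intrinsic Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

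\begin{document}
\maketitle

\begin{abstract}
Intrinsic rewards encourage exploration by lowering the cost of states and
inputs about which little is known. Bartos et al.\ recently used this idea in
IR-LQR, an online algorithm for the linear quadratic regulator (LQR), and
proved that its regret is $\tilde{\mathcal O}(\sqrt T)$. We give a simpler
proof for the same algorithm under the same hypotheses. While the gain is held
fixed, the Gram matrix of the observed states solves the closed-loop Lyapunov
equation up to an error of size $\tilde{\mathcal O}(\sqrt T)$. This one
equation controls both the realized cost and the price of exploration, and it
shows that each of the logarithmically many epochs has regret
$\tilde{\mathcal O}(\sqrt T)$. The proof needs no concentration inequality for
closed-loop trajectories, no Riccati perturbation bound, and no elliptical
potential lemma. It yields the bound $\mathcal O(\sqrt T\log^2(eT/\delta))$ for
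all horizons simultaneously, with probability at least $1-\delta$.
\end{abstract}

\section{Introduction}

A reinforcement learning agent pays for the data it collects, so it must weigh
what an action teaches against what it costs. The linear quadratic regulator
(LQR) with unknown dynamics is the basic model of this tradeoff for continuous
states and inputs.

Bartos et al.~\cite{bartos} address this problem with Intrinsic Rewards LQR
(IR-LQR). Their algorithm subtracts a multiple of the inverse data covariance
from the stage cost and plans with the estimated model. They prove that it has
$\tilde{\mathcal O}(\sqrt T)$ regret, starting from a model whose accuracy need
not grow with $T$. The algorithm is simple, and our aim is an equally simple
analysis.

Informally, the analysis rests on the relation
\[
G=FGF^\top+N\sigma^2I+\tilde{\mathcal O}(\sqrt T),
\]
where $G=\sum x_tx_t^\top$ is summed over $N$ steps with a fixed closed-loop
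matrix $F$, and $\sigma^2I$ is the noise covariance. The error is large
compared with the length of a short epoch. This does no harm, because there
are only $\mathcal O(\log T)$ epochs and short ones are cheap.

\subsection{Related Work}

\paragraph{Learning the LQR}
Abbasi-Yadkori and Szepesv\'ari~\cite{as11} obtained
$\tilde{\mathcal O}(\sqrt T)$ regret through optimism, changing the controller
whenever the determinant of the data covariance doubles. Tractable optimistic
methods were given by Cohen et al.~\cite{ckm} and by Abeille and
Lazaric~\cite{al}. Certainty equivalence with probing noise attains the same
rate~\cite{mania,sf}, which cannot be improved in general~\cite{sf}.
Hutchinson et al.~\cite{hja} analyze a constrained problem by tracking
conditional covariances, using slowly varying policies and a regularizer of
order $\sqrt T$. All of these results concern other algorithms. The only
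earlier proof for IR-LQR that we know of is the one in~\cite{bartos}.

\paragraph{System Identification}
Expanding the Gram matrix through the dynamics is a known device in the
analysis of least squares. Sarkar and Rakhlin~\cite{sr} use it to bound the
Gram matrix of an autonomous system from below, and they control the cross
terms with the self-normalized inequality of~\cite{aps}.
Lemma~\ref{lem:gram} below applies their device to a window of a controlled
trajectory.

\subsection{Contribution}

We reprove the main theorem of~\cite{bartos} by bounding the regret of each
epoch separately and pathwise. Apart from classical LQR theory, we quote only
the self-normalized inequality and the singular value bound for a Gaussian
matrix. No lemma of~\cite{bartos} is taken for granted. We keep three
elementary steps from that paper and prove them again: the chain of
inequalities expressing optimism, the state bound, and the count of epochs.
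Dominating the model error by a multiple of the inverse data covariance is an
idea from~\cite{ckm}. As a by-product, we show that the minimum epoch length
in IR-LQR can be removed.

\textbf{Outline:} Sections~\ref{sec:problem} and~\ref{sec:method} recall the
problem and the algorithm, together with three lemmas.
Section~\ref{sec:regret} states the regret bound and compares the two proofs,
and Section~\ref{sec:conclusion} concludes. Complete proofs are in the
Appendix.

\textbf{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean or spectral
norm, $\fnorm{\cdot}$ for the Frobenius norm, and
$\|A\|_V:=\fnorm{AV^{1/2}}$. Given $\delta\in(0,1)$ and $t\ge1$, put
$\Lambda_t:=\log(et/\delta)\ge1$. We write $f\lesssim g$ if $f$ is at most $g$
times a deterministic constant that depends only on the quantities
$\dx,\du,\sigma,Q,R,\bar\Theta,\bar K,C,\rho,\lambda,\kappa$ introduced below.
Such constants never involve $T$ or $\delta$ in any other way.

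\section{Problem Formulation}\label{sec:problem}

The system is
\begin{equation}\label{eq:dyn}
x_{t+1}=\Theta_\star z_t+w_t,\qquad
z_t:=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad x_0=0,
\end{equation}
with observed state $x_t\in\mathbb R^{\dx}$, input $u_t\in\mathbb R^{\du}$,
unknown $\Theta_\star=[A_\star\ B_\star]$, and independent noise vectors
$w_t\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Step $t$ costs $z_t^\top Wz_t$,
where $W:=\diag(Q,R)\succ0$. For a gain $K$, let
\[
H_K:=\begin{bmatrix}I\\K\end{bmatrix},\qquad
Q_K:=H_K^\top WH_K=Q+K^\top RK.
\]
The long-run average expected cost of $u_t=Kx_t$ on a model $\Theta$ is
\begin{equation}\label{eq:J}
J(K,\Theta)=\sigma^2\sum_{k\ge0}\fnorm{Q_K^{1/2}(\Theta H_K)^k}^2 .
\end{equation}
It is finite exactly when $\Theta H_K$ is Schur stable. If $\Theta$ is
stabilizable, classical LQR theory shows that $J(\cdot,\Theta)$ has a unique
minimizer, the Riccati gain. Let $K_\star$ be this gain for $\Theta_\star$.
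With $J_\star:=J(K_\star,\Theta_\star)$, the regret is
\[
\calR_T:=\sum_{t=0}^{T-1}\big(z_t^\top Wz_t-J_\star\big).
\]
The learner is given a nominal model $\hat\Theta_0$ and a number $\lambda>0$,
which define
$\calC_0:=\{\Theta:\fnorm{\Theta-\hat\Theta_0}\le1/\lambda\}$.

\begin{assumption}\label{asm}
The set $\calC_0$ contains $\Theta_\star$ and consists of stabilizable models.
\end{assumption}

\section{The IR-LQR Method}\label{sec:method}

The estimator, the bonus and the update rule in this section are those
of~\cite{bartos}. Fix $\delta\in(0,1)$.

\subsection{Parameter Estimation}

Define
\[
V_t:=\lambda I+\sum_{k<t}z_kz_k^\top,\qquad S_t:=\sum_{k<t}z_kw_k^\top .
\]
The estimate $\hat\Theta_t$ is the $\|\cdot\|_{V_t}$-projection onto $\calC_0$
of
\[
\Theta_t^{\mathrm{LS}}:=
\Big(\lambda\hat\Theta_0+\sum_{k<t}x_{k+1}z_k^\top\Big)V_t^{-1},
\]
and its confidence radius is
\[
\beta_t:=\sigma\sqrt{2\dx\log\frac{3\dx\det(V_t/\lambda)^{1/2}}{\delta}}
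+\frac1{\sqrt\lambda}.
\]
The next lemma is the only probabilistic step of the proof. It holds for any
causal choice of inputs.

\begin{lemma}\label{lem:event}
Under Assumption~\ref{asm}, there is an event $\calE$ of probability at least
$1-\delta$ on which, for all $t\ge0$ and all $0\le a<b$,
\begin{gather}
\|V_t^{-1/2}S_t\|\le\beta_t,\qquad
\|\hat\Theta_t-\Theta_\star\|_{V_t}\le\beta_t,\label{eq:conf}\\
\Big\|\sum_{k=a}^{b-1}(w_kw_k^\top-\sigma^2I)\Big\|
\lesssim\sqrt{b-a}\,\Lambda_b.\label{eq:noise}
\end{gather}
\end{lemma}

\subsection{Controller Synthesis}

Let $\Kstab$ be the Riccati gain of $\hat\Theta_0$. Given constants $r_K>0$,
$C\ge1$ and $\rho\in(0,1)$, set
\begin{gather*}
\calK:=\{K:\fnorm{K-\Kstab}\le r_K\},\\
\bar K:=\max_{K\in\calK}\fnorm K,\qquad
\bar\Theta:=\max_{\Theta\in\calC_0}\fnorm\Theta,\\
L_J:=C^2(\fnorm Q+\bar K^2\fnorm R)/(1-\rho^2),\\
g_t:=L_J\big(\beta_t^2+2\bar\Theta\beta_t\|V_t\|^{1/2}\big),\qquad
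\calV_t:=g_tV_t^{-1},\\
c(\lambda):=4L_J(\bar\Theta/\lambda+1/\lambda^2).
\end{gather*}
For a bonus $\calV\succeq0$, let $\tilde J(K,\Theta,\calV)$ be the limit
superior of the average expected cost when $W$ is replaced by $W-\calV$, and
let
\[
\bar J(K,\Theta,\calV):=
\max\{\tilde J(K,\Theta,\calV),\,\tilde J(K,\Theta,c(\lambda)I)\}.
\]
An update at time $t$ selects
\begin{equation}\label{eq:synth}
K_t\in\argmin_K\bar J(K,\hat\Theta_t,\calV_t),
\end{equation}
with ties broken by any measurable rule.

\begin{definition}\label{def:adm}
The parameters $(\lambda,r_K,C,\rho)$ are \emph{admissible} if
\begin{enumerate}
\item[(a)] $c(\lambda)<\lambda_{\min}(W)$;
\item[(b)] $\fnorm{(\Theta H_K)^k}\le C\rho^k$ for all $\Theta\in\calC_0$,
$K\in\calK$, $k\ge0$;
\item[(c)] $K_\star$ and all gains selected by~\eqref{eq:synth} lie in
$\calK$.
\end{enumerate}
\end{definition}

This is the requirement on $\lambda$ in~\cite[Thm.~IV.1]{bartos}: condition
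(a) is inequality (17) there, and (b) and (c) say that Lemmas III.2 and III.3
there apply. We verify independently that the requirement can be met.

\begin{lemma}\label{lem:adm}
For every stabilizable $\hat\Theta_0$ there are $r_K,C,\rho$ and
$\lambda_\star<\infty$, independent of $T$ and $\delta$, such that
$(\lambda,r_K,C,\rho)$ is admissible whenever $\lambda\ge\lambda_\star$ and
Assumption~\ref{asm} holds.
\end{lemma}

Optimism enters only through the following bound on the gap
$\gamma(K):=J(K,\Theta_\star)-J_\star\ge0$.

\begin{lemma}\label{lem:gap}
Let Assumption~\ref{asm} hold and let the parameters be admissible. On
$\calE$, the gain $K$ selected by~\eqref{eq:synth} at time $t$ satisfies
\[
\gamma(K)\lesssim\min\big\{1,\ g_t\tr(H_K^\top V_t^{-1}H_K)\big\}.
\]
\end{lemma}

Lemmas~\ref{lem:event}--\ref{lem:gap} are proved in Appendices A--C.

\subsection{Algorithm and Discussion}

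\begin{algorithm}
\caption{IR-LQR~\cite{bartos}}\label{alg}
\begin{algorithmic}[1]
\State $\tau\gets0$, $m\gets0$; select $K_0$ by~\eqref{eq:synth}; play
$u_0=K_0x_0$
\For{$t=1,2,\dots$}
\If{$\det V_t>2\det V_\tau$ and $t-\tau\ge\underline\tau(m,t)$}
\State $\tau\gets t$, $m\gets m+1$; select $K_t$ by~\eqref{eq:synth}
\Else
\State $K_t\gets K_{t-1}$
\EndIf
\State play $u_t=K_tx_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The update times of Algorithm~\ref{alg} divide time into \emph{epochs}. We
allow any minimum epoch length such that, for some constant $\kappa$ and all
$0\le m<t$,
\begin{equation}\label{eq:dwell}
\tau_{\mathrm{stab}}:=\Big\lceil\frac{\log(2C)}{\log(1/\rho)}\Big\rceil
\le\underline\tau(m,t)\le\kappa\Lambda_t^2 .
\end{equation}
This covers the choice
$\underline\tau=\max\{\tau_{\mathrm{stab}},4\bar\alpha^2/\sigma^4\}$
of~\cite{bartos}. Indeed, $\bar\alpha(m,t)$ is there a linear combination,
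with constant coefficients, of $1$, $\log(\pi^2(t+1)^3/(2\delta))$, $l$ and
$\sqrt l$, where $l=\log(3\pi^4(m+1)^2(t+1)^2/(2\delta))$. Each of these is at
most an absolute constant times $\Lambda_t$.

\section{Regret Analysis}\label{sec:regret}

The following statement contains~\cite[Thm.~IV.1]{bartos} and makes its
logarithmic factor explicit.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. Suppose that Assumption~\ref{asm} and~\eqref{eq:dwell}
hold and that the parameters are admissible. With probability at least
$1-\delta$, IR-LQR satisfies
\[
|\calR_T|\lesssim\sqrt T\,\log^2(eT/\delta)\qquad\text{for all }T\ge1 .
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{corollary}\label{cor:dwell}
For the parameters constructed in the proof of Lemma~\ref{lem:adm},
Theorem~\ref{thm:main} holds without the lower bound in~\eqref{eq:dwell}. In
particular, it holds for $\underline\tau\equiv0$.
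\end{corollary}

The approximate Lyapunov equation is used twice. Paired with the cost-to-go
matrix, it shows that an epoch of length $N$ with gain $K$ has regret
$N\gamma(K)+\tilde{\mathcal O}(\sqrt T)$. This settles every epoch of length
$\tilde{\mathcal O}(\sqrt T)$. In a longer epoch, the same equation shows that
$V_t$ grows by at least a constant times $NH_KH_K^\top$, although its
determinant at most doubles before the last step. Hence
$\tr(H_K^\top V_\tau^{-1}H_K)\lesssim1/N$, and Lemma~\ref{lem:gap} gives
$N\gamma(K)\lesssim g_\tau=\tilde{\mathcal O}(\sqrt T)$.

Table~\ref{tab} compares the two proofs. The largest saving concerns
concentration. In~\cite{bartos}, the empirical covariance is controlled to
accuracy $\tilde{\mathcal O}(\sqrt N)$ in every epoch. This requires an
auxiliary trajectory started at each random update time, separate estimates of
its transient and of its fluctuations, and a minimum epoch length tuned to the
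resulting constants. Accuracy $\tilde{\mathcal O}(\sqrt T)$ is enough, and it
follows from Lemma~\ref{lem:event} by expanding a square.

\begin{table}[t]
\caption{Tools used in the two proofs.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.19\columnwidth}p{0.39\columnwidth}p{0.31\columnwidth}@{}}
\toprule
Step & Bartos et al.~\cite{bartos} & This paper\\
\midrule
$K_t\in\calK$ & Riccati sensitivity and a performance difference bound
& compactness\\
Optimism & Lyapunov perturbation bound & identity~\eqref{eq:id}\\
Realized cost & concentration of restarted trajectories
& identities~\eqref{eq:id}, \eqref{eq:gram}\\
Total bonus & covariance comparison and elliptical potential
& inequality~\eqref{eq:det} within one epoch\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The regret guarantee of IR-LQR follows from a deterministic bound on a single
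epoch, valid on an event whose definition does not refer to epochs. The
argument covers the original algorithm, including its fallback objective and
an unfinished final epoch. It also shows that, for a sufficiently accurate
initial model, the determinant test alone is an adequate update rule.

\section*{Appendix}

\subsection*{A. The success event: proof of Lemma~\ref{lem:event}}

We use two published inequalities.

\emph{Self-normalized bound}~\cite[Thm.~1]{aps}. Let $(\mathcal F_k)$ be a
filtration and let $z_k$ be $\mathcal F_k$-measurable. Let $\xi_k$ be
$\mathcal F_{k+1}$-measurable with conditional law $\mathcal N(0,\sigma^2)$
given $\mathcal F_k$. For $p\in(0,1)$, with probability at least $1-p$, all
$t\ge0$ satisfy
\[
\Big\|V_t^{-1/2}\sum_{k<t}z_k\xi_k\Big\|^2
\le2\sigma^2\log\frac{\det(V_t/\lambda)^{1/2}}p .
\]

\emph{Gaussian matrices}~\cite[Cor.~5.35]{ver}. Let
$X\in\mathbb R^{N\times d}$ have independent standard normal entries, and let
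$s\ge0$. With probability at least $1-2e^{-s^2/2}$, all unit vectors $v$
satisfy $\big|\|Xv\|-\sqrt N\big|\le r:=\sqrt d+s$. In that case
$\|X^\top X-NI\|\le r(2\sqrt N+r)\le3r^2\sqrt N$.

Apply the first inequality to each coordinate of $w_k$, with
$p=\delta/(3\dx)$, and add the results. With probability at least
$1-\delta/3$, we get $\fnorm{V_t^{-1/2}S_t}\le\beta_t-\lambda^{-1/2}$ for all
$t$. By~\eqref{eq:dyn},
\[
(\Theta_t^{\mathrm{LS}}-\Theta_\star)V_t^{1/2}
=S_t^\top V_t^{-1/2}+\lambda(\hat\Theta_0-\Theta_\star)V_t^{-1/2},
\]
and the last term has Frobenius norm at most $\lambda^{-1/2}$. Projecting onto
the convex set $\calC_0\ni\Theta_\star$ does not increase the distance to
$\Theta_\star$, so~\eqref{eq:conf} follows.

Apply the second inequality to the matrix with rows $w_k^\top/\sigma$,
$a\le k<b$, with $s^2=2\log(8b^3/\delta)\le6\Lambda_b$. This
gives~\eqref{eq:noise}. The failure probabilities over all pairs $a<b$ add up
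to at most $\sum_{b\ge1}b\cdot\delta/(4b^3)<\delta/2$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:adm}}

The matrix $\hat\Theta_0H_{\Kstab}$ is Schur stable. Hence there are a vector
norm $|\cdot|$ and $\rho\in(0,1)$ such that its induced norm is less than
$\rho$. By continuity, if $r_K$ is small and $\lambda$ is large, then
\begin{equation}\label{eq:contract}
|\Theta H_Kx|\le\rho|x|\quad\text{for all }\Theta\in\calC_0,\ K\in\calK,\ x .
\end{equation}
Equivalence of norms gives (b) for some $C\ge1$. Fix these $r_K,C,\rho$. Then
$\epsilon:=c(\lambda)/\lambda_{\min}(W)\to0$ as $\lambda\to\infty$, which
gives (a).

For (c), note that $W-c(\lambda)I\succeq(1-\epsilon)W$. Thus, whenever (a)
holds, all $K$, $\Theta$ and $\calV\succeq0$ satisfy
\begin{equation}\label{eq:sandwich}
(1-\epsilon)J(K,\Theta)\le\bar J(K,\Theta,\calV)\le J(K,\Theta).
\end{equation}
The series~\eqref{eq:J} has nonnegative continuous terms. So $J$ is jointly
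lower semicontinuous, and $J(K,\Theta)\ge\sigma^2\tr(K^\top RK)$. In
particular, the sublevel sets of $J(\cdot,\Theta)$ are compact sets of
stabilizing gains. Since $\bar J(\cdot,\Theta,\calV)$ is continuous on them,
\eqref{eq:sandwich} shows that it attains its minimum when $\Theta$ is
stabilizable.

We claim that, for large $\lambda$, every minimizer of
$\bar J(\cdot,\Theta,\calV)$ with $\Theta\in\calC_0$ and $\calV\succeq0$ lies
in $\calK$. This proves (c), because $K_\star$ is the case
$\Theta=\Theta_\star$, $\calV=0$. If the claim fails, there are
$\lambda_j\to\infty$, models $\Theta_j\to\hat\Theta_0$, and corresponding
minimizers $K^j\notin\calK$. By~\eqref{eq:sandwich},
\[
J(K^j,\Theta_j)\le\frac{J(\Kstab,\Theta_j)}{1-\epsilon_j}
\longrightarrow J(\Kstab,\hat\Theta_0),
\]
where the limit follows from (b) and dominated convergence in~\eqref{eq:J}.
Hence the $K^j$ are bounded. By lower semicontinuity, any limit point
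minimizes $J(\cdot,\hat\Theta_0)$ and therefore equals $\Kstab$. This
contradicts $\fnorm{K^j-\Kstab}>r_K$. \qed

\subsection*{C. Proof of Lemma~\ref{lem:gap}}

For $K\in\calK$, let $F:=\Theta_\star H_K$ and
$P:=\sum_{k\ge0}(F^k)^\top Q_KF^k$. Then $\|P\|\le L_J$ by (b), and
$J(K,\Theta_\star)=\sigma^2\tr P$ by~\eqref{eq:J}. In particular,
$\gamma(K)\lesssim1$. Since $Q_K=P-F^\top PF$, every
$X\in\mathbb R^{\dx\times\dx}$ satisfies
\begin{equation}\label{eq:id}
\tr(Q_KX)=\tr\big(P(X-FXF^\top)\big).
\end{equation}

Let $\Sigma$ be the stationary state covariance of $K$ on the model
$\hat\Theta_t$, and put $Z:=H_K\Sigma H_K^\top$. Then
$\Sigma=\hat\Theta_tZ\hat\Theta_t^\top+\sigma^2I$ and
$F\Sigma F^\top=\Theta_\star Z\Theta_\star^\top$. Taking $X=\Sigma$
in~\eqref{eq:id} gives, for any bonus $\calV$,
\begin{align}
\tilde J(K,\hat\Theta_t,\calV)&=\tr(Q_K\Sigma)-\tr(\calV Z)\nonumber\\
&=J(K,\Theta_\star)-\tr\big((\calV-D)Z\big),\label{eq:sim}
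\end{align}
where $D:=\hat\Theta_t^\top P\hat\Theta_t-\Theta_\star^\top P\Theta_\star$.
With $\Delta:=\hat\Theta_t-\Theta_\star$, every vector $z$ satisfies
\[
|z^\top Dz|=\big|(\Delta z)^\top P(\hat\Theta_t+\Theta_\star)z\big|
\le2L_J\bar\Theta\,\|\Delta z\|\,\|z\|.
\]
Both models lie in $\calC_0$, so $\|\Delta z\|\le2\|z\|/\lambda$. Also,
$\|\Delta z\|\le\beta_t\|V_t^{-1/2}z\|$ by~\eqref{eq:conf}, and
$\|z\|\le\|V_t\|^{1/2}\|V_t^{-1/2}z\|$. Therefore
\[
D\preceq c(\lambda)I,\qquad-\calV_t\preceq D\preceq\calV_t .
\]
Inserting these bounds in~\eqref{eq:sim} shows that, for all $K\in\calK$,
\[
J(K,\Theta_\star)-2\tr(\calV_tZ)\le\bar J(K,\hat\Theta_t,\calV_t)
\le J(K,\Theta_\star).
\]
Now let $K$ be the selected gain. By (c), we may use the left inequality for
$K$ and the right one for $K_\star$. As $K$ minimizes $\bar J$,
\[
\gamma(K)\le2\tr(\calV_tZ)\le2\|\Sigma\|\,g_t\tr(H_K^\top V_t^{-1}H_K).
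\]
Finally, $\|\Sigma\|\le\sigma^2C^2/(1-\rho^2)$ by (b). \qed

\subsection*{D. Proof of Theorem~\ref{thm:main} and
Corollary~\ref{cor:dwell}}

Fix an outcome in $\calE$ and a horizon $T\ge1$, and write
$\Lambda:=\Lambda_T$. The rest of the argument is deterministic. The update
times divide $[0,T)$ into $M$ epochs, the last of which is cut off at $T$.

\begin{lemma}\label{lem:size}
We have $M\lesssim\Lambda$ and, for all $t\le T$,
\[
\|x_t\|^2\lesssim\Lambda,\qquad g_t+\|S_t\|\lesssim\sqrt T\Lambda .
\]
\end{lemma}
\begin{proof}
Let $\omega:=C(1-\rho)^{-1}\max_{k<T}\|w_k\|$. By~\eqref{eq:noise} with
$b=a+1$, we have $\omega^2\lesssim\Lambda$. In an epoch $[a,b)$, condition (b)
gives
\[
\|x_t\|\le C\rho^{t-a}\|x_a\|+\omega,\qquad a\le t\le b .
\]
By~\eqref{eq:dwell}, every epoch but the last has $C\rho^{b-a}\le1/2$. By
induction, $\|x_a\|\le2\omega$ at the start of each epoch, so
$\|x_t\|\le(2C+1)\omega$ for all $t\le T$.

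Since $\|z_t\|^2\le(1+\bar K^2)\|x_t\|^2$, it follows that
$\|V_t\|\lesssim T\Lambda$. Hence $\log\det(V_t/\lambda)\lesssim\Lambda$ and
$\beta_t^2\lesssim\Lambda$. This bounds $g_t$, and it bounds $S_t$ because
$\|S_t\|\le\|V_t\|^{1/2}\beta_t$ by~\eqref{eq:conf}. The determinant more than
doubles between updates, so $2^{M-1}\le\det(V_T/\lambda)$.
\end{proof}

\begin{lemma}\label{lem:gram}
There is a positive $\eta\lesssim\sqrt T\Lambda$ with the following property.
If the gain equals $K$ throughout $[a,b)$, where $0\le a<b\le T$, then
$G:=\sum_{t=a}^{b-1}x_tx_t^\top$ and $F:=\Theta_\star H_K$ satisfy
\begin{equation}\label{eq:gram}
G=FGF^\top+(b-a)\sigma^2I+E,\qquad\|E\|\le\eta .
\end{equation}
\end{lemma}
\begin{proof}
Sum $x_{t+1}x_{t+1}^\top=(Fx_t+w_t)(Fx_t+w_t)^\top$ over $[a,b)$ and use
$Fx_t=\Theta_\star z_t$ in the cross terms. The equation holds with
\begin{align*}
E={}&x_ax_a^\top-x_bx_b^\top+\sum_{t=a}^{b-1}(w_tw_t^\top-\sigma^2I)\\
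&+\Theta_\star(S_b-S_a)+(S_b-S_a)^\top\Theta_\star^\top .
\end{align*}
By Lemma~\ref{lem:size} and~\eqref{eq:noise}, each term has norm
$\lesssim\sqrt T\Lambda$, uniformly in $a$ and $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider an epoch $[a,b)$ with gain $K$ and length $N=b-a$, and let $P$ be as
in Appendix C. By~\eqref{eq:id} and~\eqref{eq:gram}, its regret is
\begin{equation}\label{eq:epoch}
\tr(Q_KG)-NJ_\star=N\gamma(K)+\tr(PE),
\end{equation}
and $|\tr(PE)|\le\dx L_J\eta\lesssim\sqrt T\Lambda$. We show that
$N\gamma(K)\lesssim\sqrt T\Lambda$ as well.

\emph{1) Short epochs:} $N-1\le\kappa\Lambda^2+2\eta/\sigma^2$. If
$\Lambda\le\sqrt T$, this gives $N\lesssim\sqrt T\Lambda$. Otherwise
$N\le T\le\sqrt T\Lambda$. The claim follows from $\gamma(K)\lesssim1$.

\emph{2) Long epochs:} $N-1>\kappa\Lambda^2+2\eta/\sigma^2$. Then $N\ge2$. At
time $b-1$ the minimum epoch length has elapsed and yet no update occurs, so
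$\det V_{b-1}\le2\det V_a$. Apply~\eqref{eq:gram} to $[a,b-1)$, whose Gram
matrix we call $G'$, and discard $FG'F^\top\succeq0$:
\[
G'\succeq\big((N-1)\sigma^2-\eta\big)I
\succeq\tfrac12(N-1)\sigma^2I\succeq\tfrac14N\sigma^2I .
\]
Put $Y:=V_a^{-1/2}H_KG'H_K^\top V_a^{-1/2}\succeq0$. Since
$V_{b-1}=V_a+H_KG'H_K^\top$, we have $\det(I+Y)\le2$. The eigenvalues $y_i$ of
$Y$ are nonnegative, so $1+\sum_iy_i\le\prod_i(1+y_i)$, and therefore
\begin{equation}\label{eq:det}
\begin{aligned}
\tfrac14N\sigma^2\tr(H_K^\top V_a^{-1}H_K)&\le\tr Y\\
&\le\det(I+Y)-1\le1 .
\end{aligned}
\end{equation}
Lemmas~\ref{lem:gap} and~\ref{lem:size} now give
$N\gamma(K)\lesssim g_a\lesssim\sqrt T\Lambda$.

As $\gamma(K)\ge0$, the regret~\eqref{eq:epoch} of every epoch is
$\lesssim\sqrt T\Lambda$ in absolute value. There are $M\lesssim\Lambda$
epochs, so $|\calR_T|\lesssim\sqrt T\Lambda^2$. The event $\calE$ does not
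depend on $T$ and has probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dwell}]
The lower bound in~\eqref{eq:dwell} was used only to bound the state in
Lemma~\ref{lem:size}. Under~\eqref{eq:contract}, we have
$|x_{t+1}|\le\rho|x_t|+|w_t|$ however often the gain changes. Hence
$\|x_t\|$ is at most a constant times $\max_{k<T}\|w_k\|$ for all $t\le T$,
where the constant depends only on $\rho$ and the fixed norm $|\cdot|$. The
rest of the proof is unchanged.
\end{proof}

\end{document}
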